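\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Short Proofs of Two Coding Theorems With Action-dependent Side
Information and Reconstruction Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kittichokechai, Oechtering, and Skoglund determined two fundamental
limits of finite-alphabet memoryless systems with action-dependent side
information: the rate-distortion-cost function when the encoder must
reproduce the decoder's reconstruction, and the capacity when the
decoder must recover the channel input along with the message. We give
short proofs of both results in their original generality. The codes
are analyzed with one rejection sampling lemma and the weak law of
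large numbers, and each converse rests on one expansion of a joint
entropy. No typical sets, covering or packing lemmas, message
splitting, auxiliary random variables, or Csisz\'ar sum identity are
needed.

The capacity formula carries a \emph{two-stage coding condition}, which
the original achievability argument needs with strict inequality. We
identify the channels for which strict inequality is impossible, and
settle them by data processing and Shannon's channel coding theorem.
The rewritable memory cell of the original paper is such a channel, and
its capacity follows in closed form.
\end{abstract}

\section{Introduction}

The basic models of coding with side information are due to Wyner and
Ziv \cite{WZ} for sources and to Gel'fand and Pinsker \cite{GP} for
channels. Two later extensions concern us here. Weissman
\cite{Weissman} and Permuter and Weissman \cite{PW} let the side
information depend on \emph{actions} chosen within the system.
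Steinberg \cite{Steinberg} asked the source encoder to reproduce the
decoder's output, which is the \emph{common reconstruction} (CR)
constraint, and Sumszyk and Steinberg \cite{SS} asked the channel
decoder to reproduce the transmitted sequence.

Kittichokechai, Oechtering, and Skoglund \cite{KOS} combined the two
extensions and solved the resulting source and channel problems. The
channel result, on \emph{reversible input}, is the more delicate one,
because the input distribution must satisfy an extra inequality which
they call the two-stage coding condition. Their achievability proof
splits the message, bins a second codebook, and bounds seven error
events. Their converse derives the rate bound and the extra inequality
separately. Each derivation introduces an auxiliary variable through
the Csisz\'ar sum identity and then removes it.

In this paper we reprove both theorems, with the channel theorem as the
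main goal. Our channel code has one action sequence per message, and
its encoder and decoder both run rejection sampling on a shared tape of
random points. One choice of decoder weights, given in \eqref{eq:q},
yields the rate bound and the two-stage coding condition together. In
the converse, both follow from the single inequality \eqref{eq:key}. We
also treat equality in the two-stage coding condition, which the
theorem allows but the achievability argument of \cite{KOS} does not
address.

The sampling technique is borrowed. Rejection sampling is due to von
Neumann \cite{vN}. Holenstein \cite{Holenstein} and Braverman and Rao
\cite{BR} let two parties run it on a shared tape, and Phan and Khisti
\cite{PK} studied its matching probability for distributed compression.
The closest coding method is the Poisson matching lemma of Li and
Anantharam \cite{LA}, which gives very short achievability proofs for
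the Wyner--Ziv and Gel'fand--Pinsker theorems; see \cite{LL} for
networks. From \cite{LA} we take the plan of letting the encoder and
decoder sample (index, sequence) pairs from shared randomness. Our
Lemma~\ref{lem} is a weaker, elementary substitute for their lemma, and
our source code is in essence their Wyner--Ziv code used twice.

The other steps also have precedents. Converses without the sum
identity appear in \cite[App.~F]{KOS}, where the decoder recovers the
whole encoder state, and in \cite{GWS}, for a Gaussian problem without
actions. Time-averaged distributions are a standard device in
coordination problems \cite{LLB}. Le Treust \cite{LeTreust} handles
equality in an information constraint by separating channels of zero
and of positive capacity, and we adapt that distinction.

Section~\ref{sec:source} presents the source problem and the sampling
lemma. Section~\ref{sec:channel} presents the channel problem, the
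equality case, and an example. Section~\ref{sec:discussion} compares
the proofs with earlier ones, and Section~\ref{sec:conclusion}
concludes. The complete proofs of the lemma and the theorems are in the
appendices.

\textit{Notation}: All alphabets are finite and logarithms are to base
2. We write $U-V-T$ for a Markov chain. For a single-letter pmf $P$, an
expression such as $P(u^n|v^n)$ means $\prod_i P_{U|V}(u_i|v_i)$.
Conditional pmfs given null events are fixed arbitrarily. If the pairs
$(U_i,V_i)$ are i.i.d.\ $\sim P$, the weak law of large numbers gives
\begin{equation}\label{eq:lln}
-\tfrac1n\log P(U^n|V^n)\to H(U|V)\quad\text{in probability.}
\end{equation}
For arbitrary sequences, let $(U,V)$ have the \emph{time-averaged} pmf
$\frac1n\sum_iP_{U_i,V_i}$. Since conditional entropy is concave in the
joint pmf,
\begin{equation}\label{eq:avg}
H(U^n|V^n)\le\sum_{i=1}^nH(U_i|V_i)\le nH(U|V).
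\end{equation}
Apart from basic properties of entropy, we use three textbook results
\cite{CT}: Fano's inequality; data processing, which says that passing
two pmfs through the same channel does not increase their divergence
$D(\cdot\|\cdot)$; and Shannon's theorem that the capacity of a
discrete memoryless channel is its maximal mutual information.

\section{Source Coding With Actions and Common Reconstruction}
\label{sec:source}

\subsection{Problem Formulation and Main Result}

The source $X^n$ is i.i.d.\ $\sim P_X$. A memoryless channel
$P_{S_e,S_d|X,A}$, fed with the source and an action sequence $A^n$,
produces side information $S_e^n$ for the encoder and $S_d^n$ for the
decoder. We are given a distortion measure
$d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ and a cost
$\Lambda:\mathcal A\to[0,\infty)$. Their per-letter averages over a
block are denoted by $d^{(n)}$ and $\Lambda^{(n)}$.

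\begin{definition}
A code consists of deterministic maps which produce, in this order, an
index $W_1=f_1(X^n)\in\mathcal W_1$, the actions $A^n=g_a(W_1)$, an
index $W_2=f_2(X^n,S_e^n)\in\mathcal W_2$, the decoder's reconstruction
$\tilde X^n=g(W_1,W_2,S_d^n)$, and the encoder's copy
$\hat X^n=\psi(X^n,S_e^n,A^n)$.
\end{definition}

\begin{definition}\label{def:source}
A triple $(R,D,\Gamma)$ is \emph{achievable} if, for every $\delta>0$
and all large $n$, some code satisfies
$\frac1n\log(|\mathcal W_1||\mathcal W_2|)\le R+\delta$ and
\[
E[d^{(n)}(X^n,\tilde X^n)]\le D+\delta,\qquad
E[\Lambda^{(n)}(A^n)]\le\Gamma+\delta,\qquad
\Pr(\hat X^n\ne\tilde X^n)\le\delta.
\]
The infimum of such $R$ is denoted by $R_{\text{ac,cr}}(D,\Gamma)$.
\end{definition}

\begin{theorem}[{\cite[Th.~1]{KOS}}]\label{thm:source}
For the finite-alphabet memoryless model above,
\begin{equation}\label{eq:rdc}
R_{\text{ac,cr}}(D,\Gamma)
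=\min\,[I(X;A)+I(\hat X;X,S_e|A)-I(\hat X;S_d|A)].
\end{equation}
The minimum is over the pmfs
\begin{equation}\label{eq:sform}
P=P_X\,P_{A|X}\,P_{S_e,S_d|X,A}\,P_{\hat X|X,S_e,A}
\end{equation}
with $E[d(X,\hat X)]\le D$ and $E[\Lambda(A)]\le\Gamma$, and is
$\infty$ if there are none.
\end{theorem}

\begin{IEEEproof}
The encoder samples first the actions and then the reconstruction, each
jointly with an index. By Lemma~\ref{lem} below, each index lets the
decoder repeat the corresponding sample. The converse expands
$H(X^n,S_e^n,S_d^n)$. See Appendix~\ref{app:source}.
\end{IEEEproof}

\begin{remark}
The objective in \eqref{eq:rdc} is $\rho_1+\rho_2$, where
\begin{equation}\label{eq:rho}
\rho_1=I(X;A),\qquad
\rho_2=H(\hat X|A,S_d)-H(\hat X|X,S_e,A)=I(\hat X;X,S_e|A,S_d).
\end{equation}
The last step uses $\hat X-(X,S_e,A)-S_d$. The form \eqref{eq:sform}
prescribes the law of $X$, of $S_e$ given $(X,A)$, and of $S_d$ given
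$(X,A,S_e,\hat X)$. These are linear equations in $P$, so such pmfs
form a compact convex set.
\end{remark}

\subsection{A Sampling Lemma}

A \emph{tape} $\Omega$ on a finite set $\mathcal J$ is an infinite
sequence of independent points $(J_k,T_k)$, each uniform on
$\mathcal J\times(0,1]$. For weights $q:\mathcal J\to[0,1]$, let
$\Omega[q]$ be the label $J_k$ of the first point with $T_k\le q(J_k)$,
or a fixed label if there is no such point.

\begin{lemma}\label{lem}
Let $U$ and $V$ take finitely many values. For each $u$ let $p_u$ be a
pmf on $\mathcal J$, and for each $v$ let $q_v:\mathcal J\to[0,1]$.
Suppose that $U$ is independent of $\Omega$, that $J=\Omega[p_U]$, and
that $\Omega-(U,J)-V$. Then $J\sim p_u$ given $U=u$, and
\begin{equation}\label{eq:match}
\Pr(\Omega[q_V]\ne J)\le
\Pr\big(q_V(J)<p_U(J)\big)+E\Big[\sum_{j\in\mathcal J}q_V(j)\Big].
\end{equation}
\end{lemma}

\begin{IEEEproof}
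See Appendix~\ref{app:lemma}.
\end{IEEEproof}

Thus a decoder succeeds if its weights have a small sum and yet
dominate the encoder's probability at the label actually chosen.

\section{Channel Coding With Actions and Reversible Input}
\label{sec:channel}

\subsection{Problem Formulation and Main Result}

The message $M$ is uniform on $\mathcal M=\{1,\dots,N\}$. An action
sequence $A^n$ drives a memoryless channel $P_{S_e,S_d|A}$, whose
outputs $S_e^n$ and $S_d^n$ go to the encoder and the decoder,
respectively. Having seen all of $S_e^n$, the encoder sends $X^n$ over
a memoryless channel $P_{Y|X,S_e,S_d}$.

\begin{definition}
A code consists of deterministic encoders $A^n=f_a(M)$ and
$X^n=f(M,S_e^n)$, and deterministic decoders $\hat M=g_m(Y^n,S_d^n)$
and $\hat X^n=g_x(Y^n,S_d^n)$.
\end{definition}

\begin{definition}\label{def:channel}
A rate $R$ is \emph{achievable} if, for every $\delta>0$ and all large
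$n$, some code satisfies $\frac1n\log N\ge R-\delta$,
$\Pr(\hat M\ne M)\le\delta$, and $\Pr(\hat X^n\ne X^n)\le\delta$. The
supremum of these rates is the \emph{capacity}.
\end{definition}

\begin{theorem}[{\cite[Th.~2]{KOS}}]\label{thm:channel}
For the finite-alphabet memoryless model above, the capacity equals
\begin{equation}\label{eq:cap}
C\triangleq\max\,[I(A,X;Y,S_d)-I(X;S_e|A)].
\end{equation}
The maximum is over the pmfs
$P_A\,P_{S_e,S_d|A}\,P_{X|A,S_e}\,P_{Y|X,S_e,S_d}$ which satisfy the
two-stage coding condition
\begin{equation}\label{eq:two}
I(X;Y,S_d|A)-I(X;S_e|A)\ge0.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The encoder samples the input from a tape, and the decoder samples the
pair (message, input) from the same tape. Lemma~\ref{lem} shows that
this works when \eqref{eq:two} is strict, and Proposition~\ref{prop}
below takes care of equality. The converse expands the joint entropy of
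the message, the states, and the output. See
Appendix~\ref{app:channel}.
\end{IEEEproof}

\begin{remark}\label{rem:notation}
From now on we write $S=S_e$ and $Z=(Y,S_d)$, and put
\[
\mu(s|a)=P_{S_e|A}(s|a),\qquad
\nu(y,s_d|a,s,x)=P_{S_d|A,S_e}(s_d|a,s)\,P_{Y|X,S_e,S_d}(y|x,s,s_d).
\]
For any code, $S^n\sim\prod_i\mu(\cdot|A_i)$ given $M$, and
$Z^n\sim\prod_i\nu(\cdot|A_i,S_i,X_i)$ given $(M,S^n)$. Our proof works
for arbitrary channels $\mu$ and $\nu$, so $Y$ may also depend directly
on $A$, as in \cite[Remark~2]{KOS}.

Let $\mathcal P$ be the set of pmfs $P=P_A\,\mu\,P_{X|A,S}\,\nu$. It is
defined by the linear equations $P(a,s)=P(a)\mu(s|a)$ and
$P(a,s,x,z)=P(a,s,x)\nu(z|a,s,x)$, so it is compact and convex. Let
$\Delta(P)$ denote the left side of \eqref{eq:two}. Then
\[
C=\max\{I(A;Z)+\Delta(P):P\in\mathcal P,\ \Delta(P)\ge0\},
\]
and a constant $X$ shows that the constraint can be met. Expanding
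$H(S,X,Z|A)$ in the orders $S,X,Z$ and $Z,X,S$ gives
\begin{equation}\label{eq:delta}
\Delta(P)=H(X|A,S)-H(X|A,Z)=H(Z|A)+H(S|A,X,Z)-\ell(P),
\end{equation}
where $\ell(P)=H(S|A)+H(Z|A,S,X)$. Since $\mu$ and $\nu$ are fixed,
$\ell$ is linear on $\mathcal P$. Hence $\Delta$ is concave, as was
also shown in \cite[App.~E]{KOS}.
\end{remark}

\subsection{Other Results}

An encoder that ignores the state sees the channel
$K(z|a,x)=\sum_s\mu(s|a)\nu(z|a,s,x)$. We call the model
\emph{degenerate} if $K$ does not depend on $x$, and then write
$K(z|a)$.

\begin{proposition}\label{prop}
If the model is not degenerate, then $\Delta(P)>0$ for some
$P\in\mathcal P$. If it is degenerate, then $\Delta\le0$ on
$\mathcal P$, and the maximum $C$ in \eqref{eq:cap} is the Shannon
capacity of $K(z|a)$.
\end{proposition}

\begin{IEEEproof}
Let $A$ and $X$ be uniform, with $X$ independent of $(A,S)$. Then
$\Delta=I(X;Z|A)$, which is positive unless the model is degenerate.

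Now assume degeneracy and take any $P\in\mathcal P$. For each $(a,x)$
of positive probability, the channel $s\mapsto\nu(\cdot|a,s,x)$ sends
$P_{S|A=a,X=x}$ to $P_{Z|A=a,X=x}$, and sends $\mu(\cdot|a)$ to
$K(\cdot|a)$. By data processing,
\begin{align*}
I(X;S|A)=E\,D\big(P_{S|A,X}\,\|\,\mu(\cdot|A)\big)
&\ge E\,D\big(P_{Z|A,X}\,\|\,K(\cdot|A)\big)\\
&=I(X;Z|A)+E\,D\big(P_{Z|A}\,\|\,K(\cdot|A)\big).
\end{align*}
So $\Delta(P)\le0$, and $\Delta(P)=0$ forces $P_{A,Z}=P_AK$. At every
feasible $P$ the objective is therefore the mutual information across
$K$ with input $P_A$. Every $P_A$ is feasible with a constant $X$.
\end{IEEEproof}

\subsection{Example}

In the memory cell with a rewrite option \cite[Example~1]{KOS}, there
is no $S_d$, and $S$ is the output of a binary symmetric channel with
input $A$ and crossover probability $\beta$. If $X=0$, then $Y=S$. If
$X=1$, then $Y$ is a fresh output of the same channel with input $A$.
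For both values of $x$, $K$ is this binary symmetric channel. The model
is thus degenerate, and
\[
C=1-h(\beta),
\]
where $h$ is the binary entropy function. At $\beta=0.1$ this is
$0.5310$, the value found numerically in \cite{KOS}. No input
distribution for this example satisfies \eqref{eq:two} strictly, so the
equality case cannot be left out of a proof of
Theorem~\ref{thm:channel}.

\section{Discussion on the Two-stage Coding Condition and Earlier
Proofs}\label{sec:discussion}

\subsection{Two-stage Coding Condition}

The two constraints of Theorem~\ref{thm:channel} can be merged. A rate
$R$ is at most $C$ exactly when some $P\in\mathcal P$ makes
\begin{equation}\label{eq:phi}
\Phi(P,R)\triangleq\Delta(P)+\min\{0,\ I(A;Z)-R\}
\end{equation}
nonnegative. This minimum appears in both halves of the proof. In the
code, the likelihood of the actions helps to reject wrong messages, but
it cannot separate inputs that belong to the true message. The decoder
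therefore truncates its likelihood factor at 1. In the converse, the
minimum comes from two upper bounds on $H(Z^n)$, one of which uses that
the actions have no more entropy than the message.

\subsection{Comparison}

Table~\ref{tab} lists the ingredients of the two sets of proofs. All
statements about \cite{KOS} refer to its arXiv text, and we know of no
shorter published proof of either theorem.

\begin{table}[h]
\caption{Ingredients of the proofs.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{6cm}|p{5cm}|}
\hline
Part & In \cite{KOS} & Here\\
\hline
Source achievability & Six error events; covering, packing, and
conditional typicality lemmas & Lemma~\ref{lem}, twice\\
Source converse & Entropy bounds and a separate convexity lemma & One
entropy expansion\\
Channel achievability & Message splitting; seven error events; the same
three lemmas & Lemma~\ref{lem}, once\\
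Equality in \eqref{eq:two} & Not addressed in the achievability proof &
Proposition~\ref{prop} and Shannon's theorem\\
Channel converse & Two derivations with the sum identity and an
auxiliary variable; two Markov chain lemmas & One entropy expansion\\
\hline
\end{tabular}
\end{table}

A binning proof must also deal with the dependence between the channel
output and the unsent codewords of the transmitted bin, as pointed out
in \cite{GWS}. Here that issue is settled by the independence of an
accepted sample from the samples rejected before it. The Poisson
matching lemma \cite{LA} could replace Lemma~\ref{lem}, and it gives
sharper bounds at finite block length. Lemma~\ref{lem} needs only a
ratio of two areas, with no point process or integration. The converse
and the equality case are independent of this choice.

\section{Conclusion}\label{sec:conclusion}

Both coding theorems of \cite{KOS} follow from a rejection sampling
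lemma and textbook facts. For the channel, the rate bound and the
two-stage coding condition are the two branches of one minimum, and
neither half of the proof needs separate machinery for them. When the
condition cannot hold strictly, the actions alone achieve capacity.

\appendices

\section{Proof of Lemma~\ref{lem}}\label{app:lemma}

Fix $u$ and $v$. In $\mathcal J\times(0,1]$, the regions
$B=\{(j,t):t\le p_u(j)\}$ and $L=\{(j,t):t\le q_v(j)\}$ have areas $1$
and $\sigma=\sum_jq_v(j)$. Because the points are i.i.d.\ and uniform,
the first point in $B$ exists almost surely, is uniform on $B$, and is
independent of the string of points before it. In particular,
$\Omega[p_u]\sim p_u$.

Let $F$ be the event that one of those earlier points lies in $L$.
Equivalently, the first point in $B\cup L$ lies outside $B$, so
\[
\Pr(F)=\frac{\operatorname{area}(L\setminus B)}
{\operatorname{area}(B\cup L)}\le\sigma.
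\]
Let $0<p_u(j)\le q_v(j)$. If $\Omega[p_u]=j$, the first point in $B$
also lies in $L$, and so $\Omega[q_v]=j$ unless $F$ occurs. As $F$ is
independent of $\Omega[p_u]$,
\[
\Pr\big(\Omega[q_v]\ne j\ \big|\ \Omega[p_u]=j\big)\le\sigma.
\]
By the hypotheses, the law of $\Omega$ given $(U,J,V)=(u,j,v)$ is its
law given $\Omega[p_u]=j$. Averaging over $(U,J,V)$, with the trivial
bound $1$ when $q_v(j)<p_u(j)$, gives \eqref{eq:match}.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:source}}\label{app:source}

\subsection{Achievability Proof of Theorem~\ref{thm:source}}

Fix $\delta>0$ and a pmf $P$ that is feasible in \eqref{eq:rdc}.

\textit{Codebook Generation}: Let
$|\mathcal W_k|=\lceil2^{n(\rho_k+\delta/3)}\rceil$ for $k=1,2$. Draw
independent tapes $\Omega_1$ on $\mathcal W_1\times\mathcal A^n$ and
$\Omega_2$ on $\mathcal W_2\times\hat{\mathcal X}^n$.

\textit{Encoding}: The encoder computes $(W_1,A^n)=\Omega_1[p_1]$ and,
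after seeing $S_e^n$, $(W_2,\hat X^n)=\Omega_2[p_2]$, where
\[
p_1(w,a^n)=\frac{P(a^n|X^n)}{|\mathcal W_1|},\qquad
p_2(w,\hat x^n)=\frac{P(\hat x^n|X^n,S_e^n,A^n)}{|\mathcal W_2|}.
\]
In this subsection $A^n$ denotes the actions that the encoder intends,
and $\tilde A^n$ those actually taken.

\textit{Decoding}: The sequences $\tilde A^n$ and $\tilde X^n$ are the
second components of $\Omega_1[q_1]$ and $\Omega_2[q_2]$, where
\[
q_1(w,a^n)=\tfrac1n\,1\{w=W_1\}\,P(a^n),\qquad
q_2(w,\hat x^n)=\tfrac1n\,1\{w=W_2\}\,P(\hat x^n|\tilde A^n,S_d^n).
\]

\textit{Analysis of Probability of Error}: Consider first an ideal
system in which $A^n$ replaces $\tilde A^n$ in the side information
channel and in $q_2$. Apply Lemma~\ref{lem} to $\Omega_1$ with $U=X^n$
and $V=W_1$, and to $\Omega_2$ with $U=(X^n,A^n,S_e^n,S_d^n)$ and
$V=(W_2,A^n,S_d^n)$. In each case $U$ is independent of the tape and
$V$ is a function of $(U,J)$. The first claim of the lemma shows that
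$(X^n,A^n,S_e^n,S_d^n,\hat X^n)$ is i.i.d.\ $\sim P$.

Each $q_k$ sums to $1/n$. By \eqref{eq:lln} and \eqref{eq:rho},
$\frac1n\log(q_k/p_k)$, evaluated at the chosen label, tends to
$\delta/3>0$ in probability. So both terms of \eqref{eq:match} vanish
in both stages. Together with the weak law for $d$ and $\Lambda$, this
shows that
\[
G=\big\{\tilde A^n=A^n,\ \ \tilde X^n=\hat X^n,\ \
d^{(n)}(X^n,\hat X^n)\le D+\tfrac\delta2,\ \
\Lambda^{(n)}(A^n)\le\Gamma+\tfrac\delta2\big\}
\]
has probability tending to 1. The real and ideal systems behave
identically when $\tilde A^n=A^n$, so $G$ has the same probability in
both. For each $n$, fix tapes for which $\Pr(G)$ is at least its
average. The resulting codes are deterministic, and since $d$ and
$\Lambda$ are bounded, they meet Definition~\ref{def:source} with
$R=\rho_1+\rho_2$ for all large $n$. \hfill$\blacksquare$

\subsection{Converse Proof of Theorem~\ref{thm:source}}

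Take a code as in Definition~\ref{def:source} and put $W=(W_1,W_2)$.
The source determines $A^n$, and given $X^n$ the symbol $S_{e,i}$ has
law $P_{S_e|X,A}(\cdot|X_i,A_i)$. The pair $(X^n,S_e^n)$ determines
$\hat X^n$, and given this pair $S_{d,i}$ has law
$P_{S_d|X,A,S_e}(\cdot|X_i,A_i,S_{e,i})$. Hence the pmf of
$(X_i,A_i,S_{e,i},S_{d,i},\hat X_i)$ has the form \eqref{eq:sform}, and
so does its time average $P$. Under $P$,
\[
E[d(X,\hat X)]\le D+\delta+\delta\max d,\qquad
E[\Lambda(A)]\le\Gamma+\delta.
\]
With $\epsilon=\frac1n+\delta\log|\hat{\mathcal X}|$,
\begin{align*}
nH(X)+nH(S_e,S_d|X,A)&=H(X^n,S_e^n,S_d^n)\\
&\le H(W)+H(S_d^n|W)+H(\hat X^n|W,S_d^n)
 +H(X^n,S_e^n|W,S_d^n,\hat X^n)\\
&\le n(R+\delta)+nH(S_d|A)+n\epsilon+nH(X,S_e|A,S_d,\hat X).
\end{align*}
The first line is memorylessness and the second is the chain rule. The
third uses Fano's inequality, \eqref{eq:avg}, and the fact that $W$
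determines $A^n$. Since
\[
H(X)+H(S_e,S_d|X,A)-H(S_d|A)=I(X;A)+H(X,S_e|A,S_d),
\]
we obtain $\rho_1+\rho_2\le R+\delta+\epsilon$. Let $\delta\to0$ and
$n\to\infty$. By compactness and continuity, a limit point of the pmfs
$P$ is feasible in \eqref{eq:rdc} and has objective at most $R$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:channel}}\label{app:channel}

We use the notation of Remark~\ref{rem:notation}.

\subsection{Achievability Proof of Theorem~\ref{thm:channel}}

If the model is degenerate, let $X^n$ be a constant sequence, which the
decoder knows. The channel from $A^n$ to $Z^n$ is then the memoryless
channel $K$, and Shannon's theorem and Proposition~\ref{prop} show that
the capacity is at least $C$.

Otherwise, Proposition~\ref{prop} provides $P'\in\mathcal P$ with
$\Delta(P')>0$, so that $C>0$. Let $P^*$ attain $C$, let $0<R<C$, and
put $P=(1-t)P^*+tP'$ for a small $t>0$. Then $\Delta(P)>0$ by
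concavity, and $I(A;Z)+\Delta(P)>R$ by continuity. In terms of
\eqref{eq:phi}, $\Phi(P,R)>0$. We show that $R$ is achievable.

\textit{Codebook Generation}: Let $N=\lceil2^{nR}\rceil$. Draw a
codebook $\mathcal C=(a^n(m))_{m\in\mathcal M}$ with i.i.d.\ $P_A$
entries, and an independent tape $\Omega$ on
$\mathcal M\times\mathcal X^n$.

\textit{Encoding}: Take the actions $A^n=a^n(M)$, observe $S^n$, and
send the second component $X^n$ of $\Omega[p]$, where
\[
p(m,x^n)=1\{m=M\}\,P(x^n|A^n,S^n).
\]
Almost surely $\Omega[p]=(M,X^n)$.

\textit{Decoding}: Output $(\hat M,\hat X^n)=\Omega[q]$, where
\begin{equation}\label{eq:q}
q(m,x^n)=\frac1n\,P\big(x^n|a^n(m),Z^n\big)\,
\min\left\{1,\ \frac{P(Z^n|a^n(m))}{N\,P(Z^n)}\right\},
\end{equation}
with $q=0$ if $P(Z^n)=0$.

\textit{Analysis of Probability of Error}: Apply Lemma~\ref{lem} with
$U=(\mathcal C,M,S^n)$ and $V=(\mathcal C,Z^n)$. The Markov condition
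holds because the channel generates $Z^n$ from $(A^n,S^n,X^n)$. By the
lemma, $X^n\sim P(\cdot|A^n,S^n)$ given $U$. Hence, given $M$, the
tuple $(A^n,S^n,X^n,Z^n)$ is i.i.d.\ $\sim P$ and independent of the
other codewords.

To bound the sum of the weights, first sum \eqref{eq:q} over $x^n$. For
$m=M$ the minimum is at most $1$. For $m\ne M$ its mean is at most
$1/N$, because $a^n(m)$ is independent of $Z^n$ and
$E[P(z^n|a^n(m))]=P(z^n)$ for every $z^n$. Thus
\[
E\Big[\sum_{m,x^n}q(m,x^n)\Big]\le\frac2n.
\]
At the true pair, \eqref{eq:lln} gives, in probability,
\[
\frac1n\log\frac{q(M,X^n)}{p(M,X^n)}\to
H(X|A,S)-H(X|A,Z)+\min\{0,\ I(A;Z)-R\}=\Phi(P,R)>0.
\]
Both terms of \eqref{eq:match} vanish, so
$\Pr\big((\hat M,\hat X^n)\ne(M,X^n)\big)\to0$. For each $n$, fixing a
codebook and a tape whose error probability is at most the average
gives the required deterministic code. \hfill$\blacksquare$

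\subsection{Converse Proof of Theorem~\ref{thm:channel}}

Take a code as in Definition~\ref{def:channel} with $\delta\le\frac12$,
and let $r=\frac1n\log N\ge R-\delta$. The message decoder has at most
$|\mathcal Z|^n$ possible outputs, so $(1-\delta)N\le|\mathcal Z|^n$
and $r\le1+\log|\mathcal Z|$. Fano's inequality therefore gives
\[
H(M,X^n|Z^n)\le n\epsilon,\qquad
\epsilon=\tfrac1n+2\delta\big(1+\log|\mathcal Z|+\log|\mathcal X|\big).
\]
By Remark~\ref{rem:notation}, the pmf $P_i$ of $(A_i,S_i,X_i,Z_i)$
belongs to $\mathcal P$, and so does the time average $P$. Moreover,
$H(S^n|M)+H(Z^n|M,S^n)=\sum_i\ell(P_i)=n\ell(P)$. Hence
\begin{align*}
nr+n\ell(P)=H(M,S^n,Z^n)
&\le H(Z^n)+H(M,X^n|Z^n)+H(S^n|M,X^n,Z^n)\\
&\le H(Z^n)+n\epsilon+nH(S|A,X,Z),
\end{align*}
where the last step uses \eqref{eq:avg} and the fact that $M$
determines $A^n$. By \eqref{eq:delta}, this reads
\begin{equation}\label{eq:key}
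r\le\tfrac1nH(Z^n)-H(Z|A)+\Delta(P)+\epsilon.
\end{equation}
From \eqref{eq:avg} we have the two bounds
\[
H(Z^n)\le nH(Z),\qquad
H(Z^n)\le H(A^n)+H(Z^n|A^n)\le nr+nH(Z|A).
\]
Substituting them in \eqref{eq:key} gives, respectively,
\[
R-\delta\le I(A;Z)+\Delta(P)+\epsilon,\qquad
0\le\Delta(P)+\epsilon.
\]
Let $\delta\to0$ and $n\to\infty$. By compactness and continuity, a
limit point of the pmfs $P$ lies in $\mathcal P$ and satisfies
$\Delta\ge0$ and $R\le I(A;Z)+\Delta$. Hence $R\le C$.
\hfill$\blacksquare$

\end{document}
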